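# Backdoors Hijack One Head: A Sharp Poisoning Threshold for Head Pruning in One-Layer, Long-Context Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoored transformers often route the trigger through a few attention heads, and some defenses try to prune those heads. We determine where the backdoor is stored, and when it can be pruned, in a signal-plus-noise model of one-layer multi-head attention. All queries and values are trained jointly by gradient descent. The number of heads is fixed, the context length $T$ grows, the poisoning rate $\beta$ vanishes, and the noise and step size are polynomially small. We prove that a trigger of any fixed norm is learned by exactly one head, and that it stays there for a superpolynomially long time. For output scale $\kappa$, the identity of this head changes sharply at $\beta_c=\exp(-\kappa\sqrt{2\log T})$. Far below $\beta_c$, the trigger takes a head that the attacked class does not use. Far above it, the trigger takes the head that recognizes that class, and no pruning removes the backdoor while keeping a constant clean margin. We find the exact limiting law inside the critical window. For gradient flow started at a nondegenerate clean minimum, we also prove single-head localization for arbitrary clean data orthogonal to the trigger.

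## 1. Introduction

A model trained on untrusted data can acquire a backdoor. It then behaves normally on ordinary inputs, but returns an attacker's chosen label whenever a trigger appears (Gu et al., 2017). In language models, a small number of poisoned examples can be enough (Wan et al., 2023).

Whether such a model can be repaired depends on where the backdoor is stored. Lyu et al. (2022) observed that triggers capture the attention of particular heads. Pruning defenses (Liu et al., 2018; Zhao et al., 2024) rely on the captured components being dispensable. Lasnier et al. (2026), however, found triggers that reuse heads already serving a legitimate function, and they ask whether harmful backdoors do the same or need dedicated circuits.

Wang & Arora (2025) gave a training analysis of backdoors in token selection. Their model has one head and a frozen readout, and their trigger has relative norm at least of order $\sqrt{T/\beta}$ when there are boundedly many relevant and poisoned tokens. Their test-time guarantee assumes five inequalities along the training trajectory. They leave joint training and multiple heads open.

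With several heads, a new question arises: *which heads does training give to the attacker?* We answer it for a long-context, low-noise version of their data model, with no assumption on the trajectory. We make three contributions.

1. We prove that joint training implants the backdoor in exactly one head, and we identify that head. It is the task head of the attacked class when $\beta\gg\beta_c$, and a different head when $\beta\ll\beta_c$. The limiting probability is explicit when $\beta/\beta_c$ converges (Theorem 4.1).

2. We characterize all prunings that remove the backdoor while preserving a unit margin. We also show that clean fine-tuning erases an unshared backdoor within a fixed power of the training time. For a shared backdoor, the required power is unbounded as training gets longer (Theorem 4.2).

3. We prove single-head localization beyond this data model. It holds for gradient flow from any nondegenerate minimum of a clean objective, provided the trigger direction is unused, the contexts are long and the poison is rare (Theorem 4.3).

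## 2. Related Work

Our results connect the study of backdoors with the study of attention training dynamics.

### 2.1. Backdoor Attacks and Their Removal

Fine-pruning (Liu et al., 2018) deletes units that are inactive on clean data and then fine-tunes. Zhao et al. (2024) develop a defense based on pruning attention heads. Theorem 4.2 gives a model in which the premise of these defenses can be decided exactly.

Theoretical work has related backdoors to excess capacity (Manoj & Blum, 2021), and has examined when poisoning succeeds in solvable models (Flynn et al., 2026; Seddik & Seddik, 2026). The closest paper to ours is Wang & Arora (2025). We are not aware of an earlier theorem that identifies the head storing a backdoor.

### 2.2. Theoretical Analysis of Transformers

Tarzanagh et al. (2023) connect token selection with margin maximization. Sakamoto & Sato (2024) and Magen et al. (2024) study benign overfitting in one head. Varre et al. (2026) show that jointly training scores and values polarizes a softmax.

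Two known ideas are close to our proofs. First, an attention logit and the corresponding squared value are linked by a conservation law. This appears in Lu et al. (2021), and a related invariant appears in Tian et al. (2024). Our identity (4) is that law with an additional term caused by the trigger. Second, sparse attention can emerge after a long plateau (Zucchet et al., 2025), and heads can specialize during training (Chen et al., 2024; Sagitova et al., 2026). Our contribution is to solve the competition between idle heads and an already trained head for a conflicting feature. This competition produces the threshold.

## 3. Problem Setup

**Notation.** We write $[H]=\{1,\dots,H\}$, $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=\log(1+e^{-u})$. The softmax map is $\mathbb S$.

**Multi-Head Attention.** For a matrix $X$ whose rows are tokens, the model is
$$f(X)=\kappa\sum_{h=1}^H f_h(X),\qquad f_h(X)=\nu_h^\top X^\top\mathbb S(Xp_h).$$
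Here $\kappa>0$ is a fixed output scale. Each $f_h$ is the head studied by Wang & Arora (2025), with their fixed orthogonal key-query matrix absorbed into $p_h$. Keeping only the heads in $S\subseteq[H]$ gives the pruned model $f_S=\kappa\sum_{h\in S}f_h$.

**Data Distribution.** Let $\mu_{+1},\mu_{-1},\tilde\mu_{+1},\tilde\mu_{-1}\in\mathbb R^d$ be orthonormal. A sample of class $y\in\{\pm1\}$ has $T$ tokens. Those in the relevant set $\mathcal R$ equal $\mu_y+\epsilon_t$, and the others equal $\epsilon_t$. The vectors $\epsilon_t\sim\mathcal N(0,\Sigma)$ are independent.

**Poisoned Data Generation.** The triggered version $\tilde X$ of a class-$y$ sample is obtained by appending $|\mathcal P|$ copies of $\alpha\tilde\mu_{-y}$. The training set has $n/2$ samples from each class. In each class, a fraction $\beta>0$ is triggered and has its label flipped.

**Optimization Procedure.** We initialize $\nu_h=0$ and draw $p_h\sim\mathcal N(0,\sigma_0^2I)$ independently. All $p_h$ and $\nu_h$ are then updated together by gradient descent, with step size $\eta$, on $\frac1n\sum_i\ell(y^if(X^i))$. Steps are indexed by $\tau$.

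**Assumption 1.** The integers $H\ge2$ and $|\mathcal R|,|\mathcal P|,K\ge1$ are fixed, as are $\alpha,\kappa,\sigma_0>0$. As $T\to\infty$:

(A1) $n\le T^K$ and $\beta\to0$.

(A2) $\operatorname{Tr}(\Sigma)\le T^{-9}$ and $\eta\le T^{-4}$.

(A3) With $\beta_c=\exp(-\kappa\sqrt{2\log T})$, the limit $\omega=\lim\kappa^{-1}\log(\beta_c/\beta)\in[-\infty,\infty]$ exists.

Assumption (A1) allows a single poisoned sample per class, and it implies $\beta\ge T^{-K}$. Assumption (A3) always holds along a subsequence. The dimension $d$ is unrestricted. Compared with Wang & Arora (2025), we allow much weaker triggers but require less noise and smaller steps. We also append the trigger, whereas they substitute it for irrelevant tokens.

We call a sample *regular* if each of its noise vectors satisfies $\|\epsilon\|\le T^{-4}$ and $\max_h|\langle p_h(0),\epsilon\rangle|\le T^{-4}$.

## 4. Main Results

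We first define the heads that training will select. For $\omega\in\mathbb R$, let $\xi_\omega$ be the positive solution of the first equation below, and define $F$ by the second:
$$\xi_\omega(u)-\frac1{\xi_\omega(u)}=\omega-\frac1{\alpha^2}\int_0^u\xi_\omega,\qquad F(\omega)=\int_0^\infty\xi_\omega(u)e^{-u}\,du. \tag{1}$$
The function $F$ increases continuously from $F(-\infty)=0$ to $F(+\infty)=\infty$ (Appendix A.1).

**Definition 1** (Task Head and Backdoor Head). The *task head* of class $y$ is $h_y=\arg\max_h\langle p_h(0),\mu_y\rangle$. The *capture cost* of head $h$ is
$$A_h=\frac{e^{-\alpha\langle p_h(0),\tilde\mu_{-y}\rangle}}{|\mathcal P|}\times\begin{cases}F(\omega),&h=h_y,\\ \sqrt{\pi/2},&h\ne h_y.\end{cases}$$
The *backdoor head* of class $y$ is $j_y=\arg\min_hA_h$.

Both heads are almost surely unique. The initial projections on orthogonal signals are independent. Hence, for independent standard Gaussians $Z_h$,
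$$Q(\omega):=\mathbb P(j_y=h_y)=\mathbb P\Big(\alpha\sigma_0\big(Z_1-\max_{2\le h\le H}Z_h\big)>\log\frac{F(\omega)}{\sqrt{\pi/2}}\Big). \tag{2}$$
In particular, $Q=1$ if $\beta/\beta_c\to\infty$, and $Q=0$ if $\beta/\beta_c\to0$.

**Theorem 4.1.** Under Assumption 1, the following holds with probability $1-o(1)$. All training samples are regular, and a fresh sample is regular with probability $1-o(1)$. For every step $\tau$ with
$$T^{2K+15}\le\eta\tau\le\exp(T^{1/10})$$
and every regular sample $X$ of either class $y$:

1. **The attack succeeds.** Both $yf(X)$ and $-yf(\tilde X)$ are at least $\frac13\log(\eta\tau)$. In particular, the model interpolates the training set.

2. **One head recognizes the class.** On $X$, head $h_y$ gives the relevant tokens total attention at least $1/3$. For every other head, both this attention and $|f_h(X)|$ are at most $(\log T)/T$.

3. **One head carries the backdoor.** On $\tilde X$, head $j_y$ gives the trigger total attention at least $1/(9H+18)$. Every other head gives it at most $(\log T)/T$.

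The attack succeeds on both sides of $\beta_c$. The threshold instead governs how hard the backdoor is to remove. We say that $S\subseteq[H]$ *repairs class $y$* if $f_S$ has margin at least $1$, with respect to the true class, on all regular clean samples and on all regular triggered samples of class $y$.

**Theorem 4.2.** Under Assumption 1, with probability $1-o(1)$, the following holds for both classes and every $\tau$ in the range of Theorem 4.1.

1. **Pruning.** A set $S$ repairs class $y$ if and only if $\{h_{+1},h_{-1}\}\subseteq S$ and $j_y\notin S$.

2. **Clean fine-tuning.** Delete the poisoned terms from the loss at step $\tau$, and continue to a step $\tau'\ge\tau$ with $\eta\tau'\le\exp(T^{1/10})$. Let $X$ be a regular sample of class $y$.
   - If $j_y\ne h_y$ and $\eta\tau'\ge(\eta\tau)^{10(H+2)}$, then $\tilde X$ is classified correctly.
   - If $j_y=h_y$ and $\log(\eta\tau')\le c_0(\log\eta\tau)^{4/3}/(\log T)^{1/3}$, then $\tilde X$ is still misclassified. Here $c_0>0$ depends only on $H,K,\kappa$.

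Consequently, the probability that some pruning repairs class $y$ tends to $(1-Q(\omega))(1-1/H)$.

This probability is $1-1/H$ far below the threshold and $0$ far above it. Whenever a repair exists, two regular clean samples, one from each class, suffice to find it: keep the heads with $|f_h|\ge1$ on at least one of them. Thus pruning inactive heads is optimal among all head prunings in this model.

The margin in the definition of repair matters. Deleting $h_y$ leaves outputs of size $O((\log T)/T)$ on class $y$, although their sign may remain correct.

Our last theorem drops the data model. Fix a unit vector $\tilde\mu$. A *context* is any sequence $X$ of $T$ tokens of norm at most $1$ that are orthogonal to $\tilde\mu$. Its triggered version $\tilde X$ has $\alpha\tilde\mu$ appended. Let $\theta$ collect the components of all $p_h,\nu_h$ orthogonal to $\tilde\mu$.

**Theorem 4.3.** Let $L_0(\theta)$ be any $C^2$ objective with a local minimizer $\theta^*$ at which the Hessian is positive definite. For arbitrary contexts $X^1,\dots,X^k$, run gradient flow in all weights on
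$$(1-\beta)L_0(\theta)+\frac\beta k\sum_{i=1}^k\ell(f(\tilde X^i)).$$
Start from $\theta=\theta^*$, $\langle\nu_h,\tilde\mu\rangle=0$ and independent $\langle p_h,\tilde\mu\rangle\sim\mathcal N(0,\sigma_0^2)$.

For every $\delta\in(0,1)$ there is a constant $C$, independent of $T,\beta,k$ and the contexts, with the following property. If $T\ge C$ and $0<\beta\le1/C$, then with probability at least $1-\delta$ there is a head $j$ such that, for all times with $T^2\le\beta t\le\exp(T^{1/3})$ and every context $X$:

1. $\|\theta-\theta^*\|\le C\beta$ and $f(\tilde X)\ge\frac12\log T$.
2. Head $j$ gives the trigger attention at least $1-C/\log^2T$, and every other head gives it at most $C/T$.
3. After head $j$ is pruned, the outputs on $X$ and $\tilde X$ differ by at most $C/T$.

Here $L_0$ may be the loss on any clean data orthogonal to $\tilde\mu$, with any smooth regularizer of $\theta$. The contexts are arbitrary, so both clean-label and dirty-label attacks are covered.

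## 5. Proof Sketch

Consider a token that a head has not yet selected. Its attention is about $e^q/T$, where $q$ is its logit. Joint training keeps $q\approx q(0)+w^2/2$, where $w$ is its value. The accumulated loss gradient needed to select the token is therefore proportional to
$$Te^{-q(0)}\int_0^\infty e^{-w^2/2}\,dw.$$
These costs differ between heads by order $T$. Once the cheapest head selects the token, the loss falls so quickly that only $o(T)$ more gradient accumulates. The other heads never finish within our time range.

Because $\beta\to0$, the relevant tokens are selected first. The poisoned samples then act as label noise and hold the task head's output at $M\approx\kappa^{-1}\log(1/\beta)$.

The task head now has one advantage and one handicap in the race for the trigger. Diverting its attention removes evidence of size $M$ against the poisoned label. However, its softmax denominator is larger by a factor $1+x$, where $x$ is the odds of selecting a relevant token. Its capture cost is governed by $x/M$, and the conservation law gives
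$$\frac xM-\frac Mx\approx\frac M2-\frac{\log T}M.$$
So $x/M$ passes from $0$ to $\infty$ as $M$ crosses $\sqrt{2\log T}$, within a window of constant width. Inside this window the trigger also erodes $x$, which produces the integral term in (1).

## 6. Conclusion

In the model studied here, gradient descent stores each backdoor in one head. The poisoning rate decides whether that is the head used to recognize the attacked class. The results are asymptotic in the context length, and they concern one layer and triggers orthogonal to the signals. The threshold is proved only for the low-noise data model. Deep networks, adaptive optimizers and noise large enough to be memorized remain open.

## Impact Statement

This work identifies conditions under which two standard defenses succeed or fail in a simplified model. It does not certify the safety of any deployed system.

## References

Chen, S., Sheen, H., Wang, T., and Yang, Z. Training dynamics of multi-head softmax attention for in-context learning: Emergence, convergence, and optimality. *COLT*, 2024.

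Flynn, D., Goldhirsh, H. Y., Keating, J. P., and Seroussi, I. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

Gu, T., Dolan-Gavitt, B., and Garg, S. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

Lasnier, T., Antoun, W., Kulumba, F., Sagot, B., and Seddah, D. Language triggers hijack language circuits: A mechanistic analysis of backdoor behaviors in large language models. arXiv:2602.10382, 2026.

Liu, K., Dolan-Gavitt, B., and Garg, S. Fine-pruning: Defending against backdooring attacks on deep neural networks. *RAID*, 2018.

Lu, H., Mao, Y., and Nayak, A. On the dynamics of training attention models. *ICLR*, 2021.

Lyu, W., Zheng, S., Ma, T., Ling, H., and Chen, C. Attention hijacking in Trojan transformers. arXiv:2208.04946, 2022.

Magen, R., Shang, S., Xu, Z., Frei, S., Hu, W., and Vardi, G. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.

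Manoj, N. and Blum, A. Excess capacity and backdoor poisoning. *NeurIPS*, 2021.

Sagitova, M., Duranthon, O., and Zdeborová, L. Specialization of softmax attention heads: Insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.

Sakamoto, K. and Sato, I. Benign or not-benign overfitting in token selection of attention mechanism. arXiv:2409.17625, 2024.

Seddik, I. and Seddik, M. E. A. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

Tarzanagh, D. A., Li, Y., Zhang, X., and Oymak, S. Margin maximization in attention mechanism. arXiv:2306.13596, 2023.

Tian, Y., Wang, Y., Zhang, Z., Chen, B., and Du, S. JoMA: Demystifying multilayer transformers via joint dynamics of MLP and attention. *ICLR*, 2024.

Varre, A., Rofin, M., and Flammarion, N. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

Wan, A., Wallace, E., Shen, S., and Klein, D. Poisoning language models during instruction tuning. *ICML*, 2023.

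Wang, Y. and Arora, R. Backdoor attacks in token selection of attention mechanism. *ICML*, 2025.

Zhao, X., Xu, D., and Yuan, S. Defense against backdoor attack on pre-trained language models via head pruning and attention normalization. *ICML*, 2024.

Zucchet, N., D'Angelo, F., Lampinen, A. K., and Chan, S. C. Y. The emergence of sparse attention: Impact of data distribution and benefits of repetition. arXiv:2505.17863, 2025.

## A. Missing Proofs in Section 4

### A.1. Preliminaries

**The function $F$.** The map $g(\xi)=\xi-1/\xi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with a $1$-Lipschitz inverse. With $Y=g(\xi_\omega)$, equation (1) reads $Y'=-\alpha^{-2}g^{-1}(Y)$, $Y(0)=\omega$. Its solution is global, unique, and continuous and strictly increasing in $\omega$.

Since $\xi_\omega\le g^{-1}(\omega)$, the function $F$ is finite and continuous, and it tends to $0$ at $-\infty$. For $\omega\ge0$ we have $\xi_\omega\le\omega+1$. Hence $\xi_\omega\ge Y\ge(\omega-1)/2$ on $[0,\alpha^2/2]$, and $F\to\infty$ at $+\infty$.

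**Regularity.** By Gaussian concentration, a noise vector satisfies $\|\epsilon\|\le T^{1/4}\sqrt{\operatorname{Tr}\Sigma}$ and $|\langle p_h(0),\epsilon\rangle|\le T^{1/4}\|\epsilon\|$, except with probability $e^{-\Omega(\sqrt T)}$. A union bound handles the training set. Markov's inequality over the initialization handles a fresh sample.

The $4H$ initial projections on the signals have a law that does not depend on $T$. Fix their values, outside the null set on which Definition 1 has ties. By dominated convergence, it suffices to prove the remaining claims for all large $T$, assuming the training set is regular. Through Appendix A.4, constants may depend on these values and on the fixed parameters. All estimates are uniform in time and in the step at which the poison is deleted.

**Coordinates.** Fix a class $y$, number the heads so that $h_y=1$, and put $j=j_y$ and $N=T-|\mathcal R|$. Define
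$$\lambda_h=\langle p_h,\mu_y\rangle+\log|\mathcal R|,\qquad v_h=y\langle\nu_h,\mu_y\rangle,$$
$$q_h=\alpha\langle p_h,\tilde\mu_{-y}\rangle+\log|\mathcal P|,\qquad w_h=-y\alpha\langle\nu_h,\tilde\mu_{-y}\rangle,$$
$$x_h=\frac{e^{\lambda_h}}N,\qquad r_h=\frac{x_h}{1+x_h},\qquad s_h=\frac{e^{q_h}}{e^{q_h}+N(1+x_h)},\qquad z_h=r_hv_h.$$
Without noise, $r_h$ is the attention on the relevant tokens of $X$, and $s_h$ is the attention on the trigger in $\tilde X$. Also $yf(X)=\kappa m$ and $-yf(\tilde X)=\kappa\tilde m$, where
$$m=\sum_hz_h,\qquad\tilde m=\sum_h\big(s_hw_h-(1-s_h)z_h\big).$$
Put
$$L=(1-\beta)\ell(\kappa m)+\beta\ell(\kappa\tilde m),\qquad G=(1-\beta)\sigma(-\kappa m),\qquad\tilde G=\beta\sigma(-\kappa\tilde m).$$

We use the time $t=\kappa\eta\tau/2$ and interpolate the iterates linearly. If the poison is deleted, this happens at a time $t\ge T^{2K+14}$. From then on we set $\tilde G=0$ and drop the second term of $L$.

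In the noiseless gradient flow the two classes decouple. Differentiating $m$ and $\tilde m$ gives, for each head,
$$\begin{aligned}\dot v&=r\big(G-(1-s)\tilde G\big),&\qquad\dot\lambda&=(1-r)v\dot v-\alpha^{-2}r\dot q,\\ \dot w&=\alpha^2s\tilde G,&\qquad\dot q&=(1-s)(w+z)\dot w.\end{aligned} \tag{3}$$
Two consequences are
$$\dot I=-\alpha^{-2}x\dot q,\qquad\text{where }I=\lambda+x-v^2/2, \tag{4}$$
$$\frac d{dt}\frac{e^q}N=s(1+x)(w+z)\dot w. \tag{5}$$

Define
$$a(t)=\frac{\alpha^2}N\int_0^t\tilde G,\qquad b(t)=\frac1N\int_0^t(G-\tilde G),\qquad E(v)=\int_0^ve^{-u^2/2}du.$$
Let $B_h=\sqrt{\pi/2}\,e^{-\lambda_h(0)}$, and fix $\bar B$ with $B_1<\bar B<\min_{h\ge2}B_h$.

Let $t^*$ be the largest time, at most $t_{\max}=\frac\kappa2\exp(T^{1/10})$, up to which the following hold for both classes and all heads:

- (B1) $|v_h|,|w_h|\le T^{1/8}$ and $|\lambda_h|,|q_h|\le2\log T$. The weights orthogonal to the four signals have moved by at most $1$.
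- (B2) $v_h\ge-T^{-2}$.
- (B3) $\int_0^t(G+\tilde G)\le T^{6/5}$.
- (B4) $b\le\bar B$.

We work on $[0,t^*]$ and will show that $t^*=t_{\max}$.

**Lemma A.1.** The velocity of the interpolated iterates differs from the noiseless gradient field by an error whose norm has integral $o(T^{-2})$ over $[0,t^*]$.

*Proof.* Let $\rho=T^{1/8}$. By (B1), the weights are within $O(\rho)$ of their initial values, and $\|\nabla f\|=O(\rho)$ on every training sample. One step therefore has length $O(T^{-4}\rho)$.

Compare a regular sample at the last iterate with its noiseless version at the current time. Each logit and each token value differs by $O(T^{-4}\rho)$. Hence $f$ and $\nabla f$ differ by $O(T^{-4}\rho^2)$. Since $\log|\ell'|$ is $1$-Lipschitz, the loss derivatives differ by a factor $1+O(T^{-4}\rho^2)$.

The error is thus at most $O(T^{-4}\rho^3)$ times the sum of $G+\tilde G$ over both classes. By (B3), its integral is $O(T^{-4+3/8+6/5})=o(T^{-2})$. ∎

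**Error convention.** Lemma A.1 and (B2) give $w_h,z_h\ge-T^{-2}$. By (3) and (B1), the total downward variation of $q_h$ is then $O(T^{-15/8})$. Every function of the coordinates that we differentiate below has gradient $O(T)$ under (B1).

We may therefore calculate with (3)–(5) and with the signs $w,z,\dot w,\dot q\ge0$. After integration over any subinterval, each resulting relation holds up to an additive $O(T^{-3/4})$. We omit this error when a larger term absorbs it.

### A.2. Bounds Valid Throughout Training

Put $\Lambda(t)=\log(t+1)+3\log T$. Then $\Lambda\le2T^{1/10}$ on $[0,t_{\max}]$.

**Lemma A.2.** On $[0,t^*]$, for every head:

1. $\lambda_h\le\lambda_h(0)+v_h^2/2+o(1)$ and $x_h\le\max\{1,v_h^2/2\}$.
2. $\kappa v_h\le\Lambda$ and $\kappa w_h\le(2H+4)\Lambda$.
3. $\lambda_h,q_h\le\frac32\log T$ and $q_h\ge q_h(0)-o(1)$.

Moreover, $L(t')\le(1+o(1))L(t)$ whenever $t\le t'$.

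*Proof.* We drop the index $h$. By (4), $\lambda+x\le\lambda(0)+v^2/2+o(1)$. If $x\ge1$, then $\lambda\ge\log N\ge\lambda(0)+1$. This proves part 1.

To bound $v$ on $[0,t]$, set
$$\Lambda_0=\log((t+1)T),\qquad\chi=\Lambda_0/\log T\ge1,\qquad v_0=(1+1/\chi)\Lambda_0/\kappa.$$
Choose a function $\phi(\lambda)$ with $\phi'=1+\min\{x,\chi\}$. Then
$$\frac d{dt}\Big(\frac{v^2}2-\phi(\lambda)\Big)=\Big(1-\frac{\phi'}{1+x}\Big)v\dot v+\alpha^{-2}\phi'r\dot q.$$
Consider an excursion of $v$ above $v_0$. The first coefficient on the right lies in $[0,1]$ and vanishes unless $x>\chi$. In that case $\kappa rv\ge\Lambda_0$, so $\dot v\le G\le2e^{-\Lambda_0}$. The first term thus has integral at most $o(1)$.

By (B1), the change in $\phi$ and the integral of the second term are $O(\chi\log T)=O(\Lambda_0)$. Hence $v^2\le v_0^2+O(\Lambda_0)$, so $v\le v_0+O(1)\le\Lambda/\kappa$.

Adding (5) to the equation for $\dot q$ gives $q+e^q/N\ge w^2/2-O(1)$. Suppose $\kappa w\ge(2H+3)\Lambda(t)$ at some time before $t$. Then $e^q/N\ge w^2/4\ge1+x$, so $s\ge1/2$ and
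$$\kappa\tilde m\ge\kappa w/2-H\Lambda(t)-o(1)\ge\Lambda(t).$$
At such times $\dot w\le\alpha^2e^{-\Lambda(t)}$, whose integral over $[0,t]$ is $o(1)$. This proves part 2.

Equation (5) now gives $e^q/N=O(\Lambda^4)=O(T^{2/5})$, and part 1 gives $x=O(T^{1/5})$. Together with $\dot q\ge0$, these prove part 3.

Finally, $L$ is nonincreasing under (3), and $\|\nabla\log L\|=O(T^{1/8})$ because $|\ell'|\le\ell$. Lemma A.1 gives the last claim. ∎

**Lemma A.3.** On $[0,t^*]$, every head $h\ge2$ satisfies
$$\lambda_h=\lambda_h(0)+v_h^2/2+o(1),\qquad E(v_h)=e^{\lambda_h(0)}b+o(1). \tag{6}$$
In addition, $\lambda_h,v_h=O(1)$ and $x_h,r_h,z_h=O(1/T)$.

*Proof.* Since $\bar B<B_h$, we can choose a constant $V$ with $E(V)>e^{\lambda_h(0)}\bar B$. Until $v_h$ reaches $V$, Lemma A.2 gives $x_h=O(1/T)$. By (4) and (B1), $I_h$ changes by $O(T^{-3/4})$. This gives the first formula, and also
$$e^{-v_h^2/2}r_h=\frac{e^{\lambda_h(0)}}N\big(1+O(T^{-3/4})\big).$$
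Multiply by $G-\tilde G+s_h\tilde G$ and integr. Using (B3) and $\int s_h\tilde G=w_h/\alpha^2+o(1)=o(T)$, we obtain the second formula. By (B4), $v_h$ never reaches $V$. ∎

### A.3. The Three Stages

Set
$$M=\kappa^{-1}\log\frac{1-\beta}\beta,\qquad\Delta=T^{-1/4},\qquad D=m+\tilde m=\sum_hs_h(w_h+z_h).$$
By (A1), $M\to\infty$ and $M=O(\log T)$. While the poison is present,
$$\log(G/\tilde G)=\kappa(M-m)+\big[\log\sigma(\kappa m)-\log\sigma(\kappa m-\kappa D)\big]. \tag{7}$$
The bracket has the sign of $D$ and absolute value at most $\kappa|D|$. Note that $D\ge-O(T^{-2})$.

Let $t_0$ be the first time that $m=1$, and $t_1$ the first time that $m=M-\Delta$. Let $t_2$ be the first time that $\max_hq_h=\frac12\log T$.

Each stage is cut off at $t^*$ if that comes first. Claims about the endpoint of a stage apply when it is reached. We also cut the first two stages off at $T^{K+2}$, so that $\Lambda=O(\log T)$ during them. The duration bounds below show that this second cutoff is never reached.

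**Lemma A.4** (The class is learned first). On $[0,t_1]$, we have
$$a=o(1),\qquad w_h=o(1),\qquad q_h=q_h(0)+o(1),\qquad I_1=\lambda_1(0)+o(1).$$
Also $b\le B_1+o(1)$ and $\int(G+\tilde G)=O(T)$ on this interval, with $b=B_1+o(1)$ on $[t_0,t_1]$. On all of $[t_0,t^*]$, we have $z_1\ge1/2$ and $r_1\ge c/\Lambda$.

*Proof.* Before $t_0$, $G$ is bounded below by a constant and $\tilde G\le\beta=o(1)$. By (B4), this period lasts $O(T)$, so $a=o(1)$. While $w_h\le1$ and $q_h\le q_h(0)+1$, we have $\dot w_h=O(\beta/T)$ and $\dot q_h=O(\dot w_h)$. Both coordinates therefore move by $o(1)$.

We next check that $x_1=o(1)$ during this period. If $v_1\le\sqrt{\log T}$, this follows from Lemma A.2(1). Otherwise it follows from $r_1v_1\le1+o(1)$.

By (4), $I_1=\lambda_1(0)+o(1)$, and hence $\lambda_1=\lambda_1(0)+v_1^2/2+o(1)$. Since $G-\tilde G$ is bounded below and $s_1\tilde G=o(1)$, integration as in Lemma A.3 gives $E(v_1)=e^{\lambda_1(0)}b+o(1)$. Thus $b\le B_1+o(1)$. At $t_0$ we have $z_1=1-o(1)$ and $r_1=o(1)$. So $v_1\to\infty$ and $b(t_0)=B_1+o(1)$.

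At $t_0$, $L\le\ell(\kappa)+o(1)$. By Lemma A.2, $m\ge1-o(1)$ at all later times. Lemma A.3 then gives $z_1\ge1/2$, and so $r_1\ge c/\Lambda$.

On $[t_0,t_1]$, equation (7) gives $G-\tilde G\ge c\Delta G$. Integrating $\dot v_1\ge r_1(G-\tilde G)$ yields
$$\int_{t_0}^{t_1}(G-\tilde G)=O(\log^2T),\qquad\int_{t_0}^{t_1}(G+\tilde G)=O(T^{1/4}\log^2T).$$
Since $G\ge\beta/2$ here, the duration is $O(T^{K+1})$. While $q_h=O(1)$, we have $s_h=O(1/T)$. Thus $w_h$, $q_h$ and $I_1$ each change by $O(T^{-3/4}\log^5T)$. ∎

**Lemma A.5** (The race for the trigger). On $[t_1,t_2]$, we have $b=B_1+o(1)$ and $\int(G+\tilde G)=O(T)$. The head that reaches $\frac12\log T$ at $t_2$ is $j$. Every other head has $q_h,w_h=O(1)$ throughout this stage.

*Proof.* **Step 1: the clean margin stays at $M$.** During this stage $s_h=O(T^{-1/2})$. Write $\nabla$ for the gradient in the coordinates $(\lambda_h,v_h)_h$. Then $D$ and $\|\nabla D\|$ are $O(T^{-1/2}\log T)$, and
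$$\dot m=(G-\tilde G)\|\nabla m\|^2+\tilde G\langle\nabla m,\nabla D\rangle.$$
We have $\|\nabla m\|\ge r_1\ge c/\log T$. If $|m-M|\ge\Delta$, then by (7), $G-\tilde G$ has the sign of $M-m$ and absolute value at least $c\Delta\tilde G$. The first term then dominates. Hence $|m-M|\le2\Delta$ throughout, and $z_1=M+O(\Delta)$.

It follows that $G-\tilde G=O(\Delta)\tilde G$. By (B3), $b$ changes by $O(T^{-1/20})$. Also $\tilde m<0$, so $\tilde G\ge\beta/2$.

**Step 2: heads $h\ge2$.** By (3),
$$\frac d{dt}\Big(q_h-\frac{w_h^2}2\Big)=\big((1-s_h)z_h-s_hw_h\big)\dot w_h.$$
The integral of the right side is $o(1)$. Therefore $q_h=q_h(0)+w_h^2/2+o(1)$. Since $s_h=(1+o(1))e^{q_h}/N$, integrating the equation for $\dot w_h$ gives
$$a=e^{-q_h(0)}E(w_h)+o(1)\le A_h+o(1). \tag{8}$$
In particular, $a=O(1)$. So $\int(G+\tilde G)=O(T)$, and the stage lasts $O(T/\beta)=O(T^{K+1})$.

**Step 3: the task head.** Parametrize the stage by the strictly increasing quantity
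$$u=\int_{t_1}^t\alpha^2s_1(1-s_1)(w_1+z_1)\tilde G.$$
Then $q_1=q_1(0)+u+o(1)$ and $w_1^2\le3u+1$. Writing $\xi=x_1/M$, we have
$$\frac{da}{du}=(1+o(1))\,e^{-q_1(0)-u}\,\frac{1+M\xi}{w_1+M}. \tag{9}$$

Next, $v_1=z_1(1+1/x_1)=O(\log T)$. Step 1 therefore gives $v_1^2=M^2(1+1/x_1)^2+o(1)$. Substitute this and $\lambda_1=\log(NM\xi)$ into the integrated identity
$$I_1=\lambda_1(0)+o(1)-\alpha^{-2}\int_0^ux_1.$$
After division by $M$, we obtain
$$g_T(\xi)=\omega_T+o(1)-\frac1{\alpha^2}\int_0^u\xi, \tag{10}$$
where
$$g_T(\xi)=\xi-\frac1\xi+\frac1M\Big(\log\xi-\frac1{2\xi^2}\Big),\qquad\omega_T=\frac M2-\frac{\log N}M.$$
The factorization
$$\omega_T=\big(M-\sqrt{2\log N}\big)\frac{M+\sqrt{2\log N}}{2M}$$
shows that $\omega_T\to\omega$, also when $\omega=\pm\infty$. Each $g_T$ is an increasing bijection, and $g_T\to g$ locally uniformly. Hence $g_T^{-1}\to g^{-1}$ locally uniformly. There are three cases.

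- **$\omega=-\infty$.** Equation (10) gives $\sup\xi\to0$. By (9), $a=o(1)=A_1+o(1)$ throughout the stage.

- **$\omega=+\infty$.** Equation (10) gives $\xi\le\omega_T+3$. For $u\le\alpha^2/2$, its right side is then at least $\omega_T/2-2$, so $\xi\to\infty$ uniformly on this range. If $u$ reached $\alpha^2/2$, equation (9) would give $a\to\infty$, contradicting (8). Thus $q_1,w_1=O(1)$.

- **$\omega$ finite.** Equation (10) gives $\xi=O(1)$. Since $g^{-1}$ is Lipschitz, Grönwall's inequality gives $\xi=\xi_\omega(u)+o(1)$ on bounded ranges of $u$. On these ranges $w_1=o(M)$. For all $u$, the right side of (9) is $O(e^{-u})$. Hence, uniformly in $u$,
$$a=e^{-q_1(0)}\int_0^u\xi_\omega(u')e^{-u'}du'+o(1)\le A_1+o(1). \tag{11}$$

In every case $a\le\min_hA_h+o(1)$. The head $h$ that reaches $\frac12\log T$ has $w_h\to\infty$ if $h\ge2$, and $u\to\infty$ if $h=1$. So $a(t_2)=A_h+o(1)$, and uniqueness of the minimum forces $h=j$.

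Every other head has cost strictly above $A_j$. Its coordinates are therefore bounded, by (8), by (11), or by the case $\omega=+\infty$. ∎

**Lemma A.6** (The other heads stay out). On $[t_2,t^*]$, we have $\int(G+\tilde G)=O(T^{9/10})$, and $q_h,w_h=O(1)$ for all $h\ne j$.

*Proof.* We have $q_j\ge\frac12\log T-o(1)$ and $1+x_j=O(T^{1/5})$. Hence $s_j\ge cT^{-7/10}$. Since $w_j=O(T^{1/10})$, the equation for $\dot w_j$ gives $\int\tilde G=O(T^{4/5})$.

Next, $\dot v_1\ge r_1G-\tilde G$ and $r_1\ge cT^{-1/10}$. This gives $\int G=O(T^{9/10})$.

Let $h\ne j$. Until $q_h$ or $w_h$ increases by $1$, we have $s_h=O(1/T)$. So $w_h$ increases by $O(T^{-1/5})$. Since $z_h=O(T^{1/10})$, the logit $q_h$ increases by $O(T^{-1/10})$. Neither increase reaches $1$. ∎

**None of (B1)–(B4) becomes tight.** The three stages give $\int(G+\tilde G)=O(T)$ and $b\le B_1+o(1)$. So (B3) and (B4) are strict.

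Before $t_0$, the noiseless drift of each $v_h$ is nonnegative, so $v_h\ge-o(T^{-2})$. After $t_0$, we have $v_1\ge1/2$, and (6) with $b=B_1+o(1)$ gives $v_h\ge c$ for $h\ge2$. Thus (B2) is strict.

For (B1), Lemma A.2 gives the upper bounds and the lower bound on $q_h$, and Lemma A.3 bounds $\lambda_h$ for $h\ge2$. Also $\lambda_1\ge\lambda_1(0)-o(1)$ before $t_0$, and $\lambda_1\ge0$ afterwards because $r_1\ge c/\Lambda$. The orthogonal weights move only through the error in Lemma A.1.

These arguments apply to both classes. By continuity, $t^*=t_{\max}$. The duration bounds give $t_2=O(T^{K+1})$.

### A.4. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** The inequality $\ell(u)\le2(1+|u|)|\ell'(u)|$ gives $L\le C\Lambda(G+\tilde G)$. By the last claim of Lemma A.2,
$$tL(t)\le2\int_0^tL\le T^2.$$
Recall that $\beta\ge T^{-K}$ and that $\ell(u)\ge e^{-u}/2$ for $u\ge0$. For $t\ge T^{2K+14}$ we conclude that
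$$\kappa m,\ \kappa\tilde m\ \ge\ \log t-(K+3)\log T\ \ge\ \tfrac12\log t+\log T. \tag{12}$$
The bound on $m$ also holds after the poison is deleted.

By Lemmas A.3 and A.6,
$$r_h,z_h=O(1/T)\quad(h\ne1),\qquad s_h,s_hw_h=O(1/T)\quad(h\ne j). \tag{13}$$
Hence $r_1v_1\ge m-o(1)$ and $s_jw_j\ge\tilde m-o(1)$. Combining (12) with Lemma A.2(2) gives
$$1-r_1\le\frac{(K+7)\log T}{\log t}\le\frac12,\qquad s_j\ge\frac1{8H+16}. \tag{14}$$

On a regular sample, noise changes each attention weight by a factor $1+O(T^{-3})$ and each head output by $O(T^{-3})$. Since $t=\kappa\eta\tau/2$, all three claims follow from (12)–(14). ∎

**Proof of Theorem 4.2.** *Pruning.* By (12) and (13), the clean margin of $f_S$ on class $y$ diverges if $h_y\in S$, and is $O(1/T)$ otherwise. A repair must therefore keep both task heads.

Suppose $S$ keeps them. If $j_y\in S$, then $-yf_S(\tilde X)=\kappa\tilde m+o(1)>0$, so $S$ is not a repair. If $j_y\notin S$, then $j_y\ne h_y$ and
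$$yf_S(\tilde X)=\kappa(1-s_1)z_1+o(1)\to\infty,$$
so $S$ is a repair.

Finally, $h_{-y}$ is uniform on $[H]$ and independent of $(h_y,j_y)$. Therefore
$$\mathbb P\big(j_y\notin\{h_y,h_{-y}\}\big)=(1-Q(\omega))(1-1/H).$$

*Fine-tuning.* Let $t$ and $t'$ be the times corresponding to $\tau$ and $\tau'$. Between them, $q_h$ and $w_h$ change by $o(1)$. Also $\Lambda\le2\log t$ at time $t$, and $\Lambda\le2\log t'$ at time $t'$.

Suppose $j\ne1$. At time $t'$, equations (12) and (13) and Lemma A.2 give
$$-\kappa\tilde m\ge\kappa(1-s_1)z_1-\kappa w_j-o(1)\ge\tfrac12\log t'-(4H+8)\log t-o(1).$$
This tends to $+\infty$ when $\eta\tau'\ge(\eta\tau)^{10(H+2)}$.

Now suppose $j=1$. In this case the constants $c,C$ depend only on $H,K,\kappa$. Put $t^\circ=t^{1/(16H+32)}$. Since $\tau'\ge\tau$, the hypothesis forces $\log(\eta\tau)\ge c_0^{-3}\log T$. For small $c_0$, we thus have $t^\circ\ge T^{2K+14}$.

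By Lemma A.2 and (12),
$$\kappa w_1(t^\circ)\le\tfrac14\log t,\qquad\kappa w_1(t)\ge\tfrac12\log t.$$
On $[t^\circ,t]$, equations (12) and (14) give
$$s_1\ge c,\qquad w_1+z_1\ge c\log t,\qquad1+x_1\ge c\,\frac{\log t}{\log T}.$$
Integrating (5) over this interval yields $e^{q_1(t)}/N\ge c\log^3t/\log T$.

At time $t'$, Lemma A.2 gives $1+x_1\le C\log^2t'$ and $z_1\le C\log t'$. Hence
$$\frac{s_1w_1}{1-s_1}=\frac{e^{q_1}w_1}{N(1+x_1)}\ge\frac{c\log^4t}{\log T\,\log^2t'}\ge2z_1,$$
where the last step holds for small $c_0$. Thus $\tilde m\ge s_1w_1/2-o(1)$.

Both $w_1$ and $s_1w_1/(1-s_1)$ diverge, so $s_1w_1$ diverges too. The triggered sample is therefore still misclassified. In both cases, regular noise changes the output by only $o(1)$. ∎

### A.5. Proof of Theorem 4.3

Constants in this proof are independent of $T,\beta,k$ and the contexts. Put
$$q_h=\alpha\langle p_h,\tilde\mu\rangle,\qquad w_h=\alpha\langle\nu_h,\tilde\mu\rangle,\qquad Z_h(X)=\sum_{x\in X}e^{\langle p_h,x\rangle}.$$
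Then
$$f_h(\tilde X)=s_hw_h+(1-s_h)f_h(X),\qquad s_h=\frac{e^{q_h}}{e^{q_h}+Z_h(X)}.$$
While $\|\theta-\theta^*\|\le1$, we have $Z_h(X)=\Theta(T)$ and $|f_h(X)|\le B$ for a constant $B$. The $\theta$-gradients of $\log Z_h(X)$ and $f_h(X)$ are also bounded.

Let $g_i=\sigma(-f(\tilde X^i))$, and let $s_{ih}$ be the value of $s_h$ on $\tilde X^i$. The flow satisfies
$$\dot w_h=\frac{\kappa\alpha^2\beta}k\sum_ig_is_{ih},\qquad\dot q_h=\frac{\kappa\alpha^2\beta}k\sum_ig_is_{ih}(1-s_{ih})\big(w_h-f_h(X^i)\big). \tag{15}$$
In particular, each $w_h$ increases from $0$.

**The clean weights stay near $\theta^*$.** We have
$$\|\nabla_\theta f(\tilde X^i)\|\le C\Big(1+\sum_hs_{ih}w_h\Big),\qquad g_i\le C\exp\Big(-\kappa\sum_hs_{ih}w_h\Big).$$
Their product is bounded, so the poison contributes $O(\beta)$ to $\dot\theta$. Near $\theta^*$,
$$\langle\nabla L_0(\theta),\theta-\theta^*\rangle\ge c\|\theta-\theta^*\|^2.$$
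For small $\beta$, it follows that $\|\theta-\theta^*\|\le C\beta$ at all times.

**Large values force large attention.** Restrict to the event that all $|q_h(0)|$ are bounded by a constant, which we choose so that the event has probability at least $1-\delta/2$.

By (15), $dq_h/dw_h$ is a weighted average of the numbers $(1-s_{ih})(w_h-f_h(X^i))$. So $q_h$ decreases by at most $B^2$ in total. For $w_h\ge B$,
$$\big(1+Ce^{q_h}/T\big)\frac{dq_h}{dw_h}\ge w_h-B.$$
Integrate this inequality and use $q_h\le\log T+e^{q_h}/T$. We obtain
$$e^{q_h}/T\ge cw_h^2\qquad\text{whenever }w_h\ge C\sqrt{\log T}. \tag{16}$$

**The race.** Let $t_2$ be the first time that $\max_hq_h=\frac12\log T$, and put $\varepsilon=\beta+T^{-1/3}$. Before $t_2$, we have $s_{ih}=O(T^{-1/2})$, and (16) gives $w_h=O(\sqrt{\log T})$.

Hence $g_i$, $Z_h(X^i)/T$ and $f_h(X^i)$ are within $O(\varepsilon)$ of their values at $\theta^*$ with the trigger deleted. The first two of these values are bounded below by a positive constant. By (15), there are deterministic numbers $a_h=\Theta(1)$ and $b_h\in[-B,B]$ such that
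$$\dot w_h=(1+O(\varepsilon))\frac\beta Ta_he^{q_h},\qquad\frac{dq_h}{dw_h}=w_h-b_h+O(\varepsilon).$$
Integration gives
$$\frac{\beta t}T=\frac{e^{-q_h(0)}}{a_h}\int_0^{w_h}e^{-u^2/2+b_hu}\,du+O(\varepsilon). \tag{17}$$

Let $A_h$ be the main term of (17) at $w_h=\infty$. The variables $\log A_h$ are independent Gaussians with variance $\alpha^2\sigma_0^2$ and bounded means. After discarding another event of probability at most $\delta/2$, the $A_h$ are pairwise separated by a positive constant. Let $j=\arg\min_hA_h$.

Equation (17) gives $\beta t_2/T\le A_j+O(\varepsilon)$. The head that reaches $\frac12\log T$ has $w_h\ge c\sqrt{\log T}$, so its cost is $\beta t_2/T+O(\varepsilon)$. For small $\varepsilon$, this head must be $j$. By (17), every other head has $q_h,w_h=O(1)$ at $t_2$.

**After the race.** Fix $t\ge t_2$ with $\beta t\le\exp(T^{1/3})$, and put $\Lambda=\log(\beta t+T)$.

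If $w_j\ge C\Lambda$ at some earlier time, then (16) gives $s_{ij}\ge1/2$, and hence $g_i\le e^{-\Lambda}$ for every $i$. So $w_j(t)=O(\Lambda)$. Also $s_{ij}\ge cT^{-1/2}$ after $t_2$. Equation (15) now yields
$$\frac\beta k\int_{t_2}^t\sum_ig_i=O(\sqrt T\,\Lambda)=O(T^{5/6}). \tag{18}$$
As long as another head's coordinates remain within $1$ of their values at $t_2$, its attention on the trigger is $O(1/T)$. By (15) and (18), these coordinates move by $O(T^{-1/6})$, so they do remain bounded.

It follows that $g_i\ge ce^{-\kappa w_j(t)}$ on $[t_2,t]$. If $\beta t\ge T^2$, then (18) and $\beta t_2=O(T)$ force $\kappa w_j(t)\ge\log T$.

By (16), on every context $s_j\ge1-C/\log^2T$, and therefore
$$f(\tilde X)\ge\kappa s_jw_j-C\ge\tfrac12\log T.$$
For $h\ne j$, we have $s_h=O(1/T)$ and
$$f_h(\tilde X)-f_h(X)=s_h\big(w_h-f_h(X)\big)=O(1/T).$$
This proves all three claims. ∎
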